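# Counting Small Graph Cuts using Minimal Light Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the spectral bound of Pelckmans, Shawe-Taylor, Suykens and De Moor on the number of graph labelings with a large average margin. Their proof rounds a projection onto an eigenspace of the Laplacian, and then invokes Radon's theorem and Sauer's lemma. We give a short proof which needs none of these tools. The minimal node sets with a small cut are disjoint, their number is at most the number $k$ of small eigenvalues, and one label from each determines the whole labeling. The argument also improves the bound from $\sum_{d\le k}\binom nd$ to $2^k$, a value attained for every $k$.

**Keywords:** Graph Cuts, Transductive Inference, Graph Laplacian, Posimodularity

## 1 Introduction

Counting the small cuts of a graph is a classical problem in combinatorial optimization. Bounds relative to the minimum cut were given by Karger [6] and recently sharpened by Cong and Xu [3]. In transductive inference the same count measures the size of a hypothesis set, and learning guarantees based on cut size appear e.g. in [2, 5].

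Pelckmans et al. [8, Theorem 2] related the count to the spectrum of the Laplacian $L$. On a graph with $n$ nodes, they bounded the number of labelings with a prescribed average margin by $\sum_{d\le k}\binom nd$, where $k$ is the number of eigenvalues up to a corresponding threshold. Theirs is the only proof we know of. It estimates the tail of an eigenvector expansion, shows that removing this tail preserves every sign, bounds the VC dimension of linear threshold rules by Radon's theorem, and converts that dimension into a count by Sauer's lemma.

The main observation of the present paper is that one fixed set of at most $k$ nodes tells all these labelings apart, so that the count is immediate. To find this set, write $c(A)$ for the total weight of the edges leaving a node set $A$. We use the familiar *posimodular* inequality

$$c(A\setminus B)+c(B\setminus A)\le c(A)+c(B). \tag{1}$$

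It can be checked edge by edge. An edge joining $A\setminus B$ to $B\setminus A$ is counted twice on each side. An edge with exactly one end in the symmetric difference of $A$ and $B$ is counted once on each side. No other edge is counted on the left.

The individual ingredients are known. Choosing one node from each minimal set with a small cut, these sets being disjoint by (1), is a standard device in source location, see [11, 1, 9] for that theory. Cong and Xu [3, Section 5.1] use this very step in counting cuts, although they do not bound the number of sets by the spectrum. Controlling the nodes where two labelings disagree through their cuts underlies the label selection method of Guillory and Bilmes [4]. Our eigenvalue estimate is the easy direction of the higher-order Cheeger inequality, see [7, Lemma 2.1]. The contribution lies in combining these facts into a simpler proof of a stronger bound. Each of them is proved here in the form needed.

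Section 2 describes the setting and gives the proof. Section 3 examines the sharpness of the bound on three examples, and Section 4 concludes.

## 2 Counting Hypotheses on a Deterministic Graph

### 2.1 Labelings and their Risk

Consider a graph on $\mathcal V=\{1,\dots,n\}$ with weights $w_{ij}=w_{ji}\ge0$ and $w_{ii}=0$. Put $W=(w_{ij})$, $d_i=\sum_jw_{ij}$ and $L=\operatorname{diag}(d_1,\dots,d_n)-W$. For $A\subseteq\mathcal V$ and $x\in\mathbb R^n$ one has

$$c(A)=\sum_{i\in A,\ j\notin A}w_{ij},\qquad x^TLx=\sum_{i<j}w_{ij}(x_i-x_j)^2. \tag{2}$$

Let $N(t)$ be the number of eigenvalues of $L$ which are at most $t$, counted with multiplicity.

A hypothesis is a vector $q\in\{-1,1\}^n$. Given a fixed true labeling, let $\mathcal R(q)$ and $\mathcal R_{\mathcal S}(q)$ be the fractions of nodes which $q$ mislabels in $\mathcal V$ and in a sample $\mathcal S$, respectively. The following standard result, cf. [8, Theorem 1], explains why one counts hypotheses. It is not used in the count itself.

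**Theorem 1 (Generalization Bound)** *Fix a nonempty set $\mathbb H'$ of hypotheses and $0<\delta<1$. Let $\mathcal S$ consist of $n_s\ge1$ nodes drawn uniformly without replacement. With probability at least $1-\delta$, every $q\in\mathbb H'$ satisfies*

$$\mathcal R(q)-\mathcal R_{\mathcal S}(q)\le\sqrt{\frac{n-n_s+1}{2n_sn}\big(\log|\mathbb H'|-\log\delta\big)}. \tag{3}$$

*Proof:* Serfling's inequality [10] concerns $n_s$ draws without replacement from $n$ numbers in $[0,1]$. It states that the sample mean falls below the population mean by $\epsilon>0$ or more with probability at most $\exp(-2n_sn\epsilon^2/(n-n_s+1))$. Apply it to the error indicators of each $q$, and sum over $\mathbb H'$. □

### 2.2 A Minimal Set Approach

If $P=\{i:q_i=1\}$ is the positive set of a hypothesis $q$, then (2) gives

$$q^TLq=\sum_{i<j}2w_{ij}|q_i-q_j|=4c(P). \tag{4}$$

The labelings with a small cut therefore form the sets

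$$\mathbb H(t)=\big\{q\in\{-1,1\}^n\ \big|\ q^TLq\le t\big\}.$$

**Theorem 2 (Cardinality of $\mathbb H(t)$)** *For every $t\ge0$ there is a set $R$ of at most $N(t)$ nodes such that any two distinct members of $\mathbb H(t)$ differ on $R$. In particular,*

$$|\mathbb H(t)|\le2^{N(t)}. \tag{5}$$

*Proof:* Call $A\subseteq\mathcal V$ *light* if it is nonempty and $c(A)\le t/2$. Let $A_1,\dots,A_m$ be the light sets which are minimal under inclusion, and form $R$ by choosing one node from each. Every light set contains a minimal one, and so meets $R$.

Take two distinct members of $\mathbb H(t)$, with positive sets $P$ and $P'$ named so that $P\setminus P'\ne\emptyset$. By (1) and (4),

$$c(P\setminus P')\le c(P)+c(P')\le t/2.$$

Hence $P\setminus P'$ meets $R$, and the two labelings differ there. It remains to show that $m\le N(t)$.

The sets $A_r$ are disjoint. Indeed, if two distinct ones $A,B$ intersected, then $A\setminus B$ and $B\setminus A$ would be nonempty proper subsets of $A$ and $B$, respectively. By (1) one of them would be light, contradicting minimality.

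The vectors $x=\sum_ra_r\mathbf 1_{A_r}$ thus form a space of dimension $m$. An edge inside a single $A_r$ contributes nothing to $x^TLx$. Using $(x_i-x_j)^2\le2x_i^2+2x_j^2$ on the other edges gives

$$x^TLx\le2\sum_{r=1}^ma_r^2\,c(A_r)\le t\sum_{r=1}^ma_r^2\le t\,x^Tx. \tag{6}$$

If $m>N(t)$, this space would contain a nonzero vector orthogonal to all eigenvectors with eigenvalue at most $t$. Such a vector has $x^TLx>t\,x^Tx$, contradicting (6). □

### 2.3 The Average Margin Bound

In [8] the margin of $q$ at node $i$ is $q_i(Wq)_i/\sqrt n$. Its average over the nodes equals $(\sum_id_i-q^TLq)/(n\sqrt n)$. The set of hypotheses with average margin at least $\bar\rho$ is therefore

$$\mathbb H_{\bar\rho}=\mathbb H(\rho'),\qquad\text{where }\ \rho'=\sum_{i=1}^nd_i-n\sqrt n\,\bar\rho.$$

The spectral parameter of [8] is $n_\sigma(\bar\rho)=N(2\rho')$. If $\rho'<0$, then $\mathbb H_{\bar\rho}$ is empty and there is nothing to count. The following statement thus contains [8, Theorem 2] in full.

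**Corollary 1 (Cardinality of $\mathbb H_{\bar\rho}$)** *Let $\rho'\ge0$ and $k=n_\sigma(\bar\rho)$. Then*

$$|\mathbb H_{\bar\rho}|\le2^k\le\sum_{d=0}^k\binom nd\le\Big(\frac{en}{k}\Big)^k. \tag{7}$$

*Proof:* As $\mathbb H_{\bar\rho}\subseteq\mathbb H(2\rho')$, the first inequality is Theorem 2 with $t=2\rho'$. Since $0$ is an eigenvalue of $L$, one has $1\le k\le n$, and so

$$2^k=\sum_{d=0}^k\binom kd\le\sum_{d=0}^k\binom nd\le\Big(\frac nk\Big)^k\sum_{d=0}^n\binom nd\Big(\frac kn\Big)^d=\Big(\frac nk\Big)^k\Big(1+\frac kn\Big)^n\le\Big(\frac{en}k\Big)^k.\qquad\square$$

The argument of [8] also covers the larger set $\mathbb H(2\rho')$, and shows that its VC dimension is at most $k$. Both conclusions are retained here, since a class with at most $2^k$ members cannot shatter $k+1$ nodes. In the generalization bound (3), the term $\log|\mathbb H_{\bar\rho}|$ is now bounded by $k\log2$ in place of $k\log(en/k)$.

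## 3 Examples

The first example shows that (5) can hold with equality, also on connected graphs. Take $k$ disjoint cliques of $s\ge2$ nodes with unit weights. Fix $0<t<s/2$, and join the cliques by edges of total weight at most $t/4$. All $2^k$ labelings which are constant on each clique belong to $\mathbb H(t)$. Before the cliques are joined, $k$ eigenvalues equal $0$ and the others equal $s$. Adding edges cannot lower an eigenvalue, so $N(2t)\le k$. Theorem 2 then forces $N(t)=N(2t)=k$ and $|\mathbb H(t)|=2^k$. The earlier bound is at least $\binom{ks}{k}\ge s^k$ on this graph.

The second example concerns the threshold. The path on three nodes with unit weights has eigenvalues $0,1,3$ and $|\mathbb H(4)|=6$. Hence $N(t)$ in (5) cannot be replaced by $N(\gamma t)$ for any constant $\gamma<3/4$.

The third example marks the difference between the two proofs. The rounding argument of [8] applies to any positive semidefinite matrix, whereas (1) uses the standing assumption of both papers that the weights are nonnegative. Let $J$ be the $3\times3$ all-ones matrix, with eigenvalues $0,0,3$. Six sign vectors satisfy $q^TJq\le2$, while only two eigenvalues are at most $2$. Since $6>2^2$, no argument using positive semidefiniteness alone can give (5).

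## 4 Conclusions

The spectral bound on the number of labelings with a large average margin follows from one elementary inequality for cuts and a dimension count. The proof exhibits a set of at most $k$ nodes whose labels determine every such labeling. This removes the need for rounding and for VC theory, and it gives the sharp bound $2^k$.
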